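# Sparsification of Strictly Ultrametric Matrices by Non-orthogonal Wavelets: Order $n\log\log n$ Is Optimal for Resolved Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly ultrametric $n\times n$ matrix $S$ is the covariance matrix of a weighted rooted binary tree. Gorman and Lladser sparsify it by conjugation with the Haar-like wavelets of the tree. For a uniformly random tree with generic branch lengths, this leaves on average order $n^{3/2}$ non-zero entries. We determine how far a similarity transformation can go. For every $S$, we construct $X$ such that $X$, $X^{-1}$ and $X^{-1}SX$ have $O(n\log\log n)$ non-zero entries in total. Conversely, if the tree is resolved, meaning that its inner branches have positive length, then every factorization of $S$ into three matrices has at least $(1-o(1))\,n\log_2\log_2 n$ non-zero entries. When the condition number of $X$ may not exceed $\kappa$, we achieve $O(n\log\log n+n\log n/\log 2\kappa)$. This is optimal for resolved trees whenever the mean entry of $S$ is comparable to its largest entry. Finally, we let $X$ depend only on the topology and count only the entries of $X^{-1}SX$. The same rate is then optimal for uniformly random trees, with high probability, and for trees of polylogarithmic average depth, whereas caterpillars require order $n\log n$.

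## 1. Introduction

Ultrametric matrices model the covariance of a trait that evolves along a phylogeny. Reference phylogenies can have hundreds of thousands of leaves, and their covariance matrices are dense. It is therefore useful to replace such a matrix by a sparse similar one, which has the same spectrum and can be handed to standard sparse matrix software.

**Definition 1.1** ([10]). An *out-rooted bifurcating tree* (ORB-tree) is a rooted tree whose root has degree 1 and whose other vertices are leaves or have degree 3. Each edge $e$ has a length $\ell(e)\ge0$, which is positive when $e$ ends in a leaf. Its *covariance matrix* is
$$S=\sum_e\ell(e)\,\delta_e\delta_e',\tag{1.1}$$
where $\delta_e$ is the indicator vector of the set $L(e)$ of leaves below $e$.

These are exactly the strictly ultrametric matrices [13, 10]. An edge is *inner* when both its endpoints have degree 3. We call the tree, and $S$, *resolved* when all inner edges have positive length.

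Gorman and Lladser [10] conjugate $S$ by the orthogonal matrix $\Phi$ of Haar-like wavelets [9]. Their bound on the number of non-zero entries of $\Phi'S\Phi$ has the order of the sum of the leaf depths. With $n$ leaves, this order is $n\log n$ at best, $n^{3/2}$ on average for uniformly random trees, and $n^2$ for caterpillars. Svihla and Lladser [18] extended the bound to $k$-regular trees, and Morán Ledezma [12] extended the basis to trees with a measure on their leaves. All these bases are orthonormal, but any invertible change of basis preserves the spectrum. This paper asks what the best one achieves.

The question needs some care, because an eigenbasis makes $S$ diagonal but may itself be dense. We treat two ways to exclude this answer. The first is to charge for the basis.

**Definition 1.2.** The *cost* of an invertible matrix $X$ for $S$ is
$$\operatorname{cost}(X,S):=\operatorname{nnz}(X)+\operatorname{nnz}(X^{-1})+\operatorname{nnz}(X^{-1}SX),$$
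where $\operatorname{nnz}$ counts non-zero entries.

The second is to count only $\operatorname{nnz}(X^{-1}SX)$, but to require that $X$, like $\Phi$, be chosen without knowing the branch lengths. Both versions are governed by
$$\psi(n,\kappa):=n\log\log n+\frac{n\log n}{\log(2\kappa)},\qquad 1\le\kappa\le\infty,$$
where $\kappa$ bounds the condition number of $X$ and the second term is zero for $\kappa=\infty$.

We show that cost $O(\psi(n,\kappa))$ is attainable for every $S$ (Theorem 3.1). The first term of $\psi$ is necessary for every resolved $S$ (Theorem 4.2). The second is necessary when the mean entry of $S$ is comparable to the largest (Theorem 4.3). The topology alone suffices to attain this rate for most trees, but not for all (Section 5). For generic branch lengths and $\kappa=\infty$, the orders of the cost are as follows.

| Tree | Haar-like basis | Best basis from the topology | Best basis |
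|---|---|---|---|
| Perfect binary | $n\log n$ | $n\log\log n$ | $n\log\log n$ |
| Uniformly random | $n^{3/2}$ on average | $n\log\log n$ with high probability | $n\log\log n$ |
| Caterpillar | $n^2$ | $n\log n$ | $n\log\log n$ |

As in [10], the results concern explicit sparse matrices; the tree itself encodes $S$ with $O(n)$ numbers. The matrix $X^{-1}SX$ need not be symmetric. Our constants are not optimized, and we claim no gain at any particular size.

Several ingredients have precedents. Our clusters are those of dynamic tree data structures [8]. Building wavelets from nested spaces of small dimension goes back to Alpert, Beylkin, Coifman and Rokhlin [3], and such spaces also underlie hierarchically semiseparable matrices [5]. Factorizations of hierarchical matrices with logarithmic sparsity appear in [16]. The rate $n\log\log n$, and the polynomially growing block sizes that produce it, are known from circuits and range queries of depth three [1, 2]. Those constructions do not require the outer factors to be mutually inverse. We meet this requirement, with control of the condition number, through Lemma 2.4.

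For the lower bounds, the passage from matrix rigidity [19] to factorizations by sorting columns according to their sparsity follows Dolev, Dwork, Pippenger and Wigderson [7] and Pudlák [14]; see [11] for an overview. Our rigidity estimate extends to all resolved trees, up to constants, the one of Pudlák and Vavřín [15] for the triangular matrix of ones. The nearest precedent for Theorem 4.3 is due to Cheon and Shader [6], who showed that an orthogonal matrix with a full column has $\Omega(n\log n)$ non-zero entries. We prove the versions of these ideas that we use.

### 1.1. Paper organization

Section 2 constructs sparse wavelet bases with sparse duals. Section 3 uses them to sparsify every strictly ultrametric matrix, and Section 4 proves the matching lower bounds. Section 5 treats bases determined by the topology, with applications to balanced, imbalanced and random trees. The Appendix proves Lemma 2.4.

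### 1.2. Paper notation and terminology

Throughout, $T$ is an ORB-tree with edge set $E$ and leaf set $L$, where $|L|=n\ge4$ and $|E|=2n-1$. The sets $L(e)$ are called *clades*. Any two clades are nested or disjoint. Two edges are *siblings* when they descend from the same vertex.

Logarithms are in base 2, and implied constants are absolute unless stated otherwise. Matrices are real, and $A'$ is the transpose of $A$. We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and $\operatorname{cond}(X):=\|X\|\,\|X^{-1}\|$. The submatrix of $S$ with rows $A$ and columns $B$ is $S[A,B]$. For $B\subset L$, its indicator is $\mathbf 1_B$, and $\mathbb R^B$ is the space of vectors supported on $B$. We abbreviate $\mathbf 1_{\{i\}}$ to $\mathbf 1_i$ and $\mathbf 1_L$ to $\mathbf 1$.

## 2. Biorthogonal Wavelet Bases of ORB-trees

The Haar-like basis splits each clade in two. We split sets of leaves into many pieces at once, so that few scales are needed. This requires sets slightly more general than clades.

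**Definition 2.1.** A *cluster* is a clade, or a set $L(e)\setminus L(f)$ with $f$ strictly below $e$. An edge $g$ *crosses* $B\subset L$ when $L(g)$ meets $B$ but neither set contains the other.

No edge crosses a clade. Suppose that $B=L(e)\setminus L(f)$, and let $e=g_0,\dots,g_p=f$ be the descending path of edges. Then $B$ is the disjoint union of the *side clades* $Z_t:=L(g_{t-1})\setminus L(g_t)$, $1\le t\le p$. The edges that cross $B$ are exactly $g_1,\dots,g_{p-1}$. Since $Z_t$ is the clade of the sibling of $g_t$,
$$\text{a cluster crossed by $g$ contains the clade of the sibling of $g$.}\tag{2.1}$$

**Lemma 2.2.** *A cluster $B$ with $m\ge2$ leaves can be split into at most five clusters with at most $m/2$ leaves each, so that any edge $g$ crossing one of them either crosses $B$ or has $|L(g)|>m/2$.*

*Proof.* If $B$ is a clade, put $Z:=B$. Otherwise put $Z:=Z_t$, where $t$ is least with $|Z_1|+\dots+|Z_t|>m/2$. The unions of the side clades before and after $Z_t$ are then empty or clusters. They have at most $m/2$ leaves, and the edges crossing them cross $B$.

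If $|Z|\le m/2$, we are done. Otherwise take a minimal clade $L(h)\subset Z$ with more than $m/2$ leaves. Split $Z$ into the two child clades of $L(h)$ and, if non-empty, $Z\setminus L(h)$. Each part has at most $m/2$ leaves. Only the last can be crossed, and only by edges above $h$. ∎

Fix parameters $\kappa\in[1,\infty]$ and $\mu\ge1$, and define
$$b:=\max\{2,\sqrt\kappa/120\},\qquad \beta(m):=\max\big\{2,\ \min\{b,\ m^{1/16}/\sqrt\mu\}\big\}.$$
The function $\beta$ is non-decreasing, $\beta(m)\le\max\{2,\sqrt m\}$, and $\log(2\kappa)\le17\log b$.

For a cluster $B$ with at least two leaves, write $\beta_B:=\beta(|B|)$, so that $|B|/\beta_B\ge1$. Split $B$ by Lemma 2.2, and keep splitting every part with more than $|B|/\beta_B$ leaves. The resulting clusters are the *pieces* of $B$. Apply this to $L$, and recursively to every piece with at least two leaves. Let $\mathcal H$ consist of $L$ and all these pieces with at least two leaves. Its members are pairwise nested or disjoint.

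**Lemma 2.3.**

(a) *Each $B\in\mathcal H$ has at most $10\beta_B$ pieces.*

(b) *If $g$ crosses a piece of $B\in\mathcal H$, then $|B|\le4|L(g)|^2$.*

(c) $\sum_{B\in\mathcal H}|B|=O(\psi(n,\kappa)+n\log\mu)$.

*Proof.* Let $m=|B|$. Among the clusters split while forming the pieces of $B$, those with size in $(2^km/\beta_B,\,2^{k+1}m/\beta_B]$ are disjoint, because a split at least halves sizes. There are at most $\beta_B/2^k$ of them. Summing over $k\ge0$ gives at most $2\beta_B$ splits, which proves (a).

For (b), follow the splits that lead from $L$ to the piece. Each cluster split on the way has more than $m/\beta_B$ leaves, and $g$ does not cross $L$. Lemma 2.2 therefore gives $|L(g)|>m/(2\beta_B)\ge\min\{m/4,\sqrt m/2\}$.

For (c), let $m_0>m_1>\cdots$ be the sizes of the members of $\mathcal H$ containing a given leaf. Then $m_{j+1}\le m_j/\beta(m_j)$. At most $16\log\mu$ of these sizes are at most $\mu^{16}$. The others satisfy $\beta(m_j)\ge\min\{b,m_j^{1/32}\}$. The case $\beta(m_j)\ge b$ occurs at most $\log n/\log b$ times. In the remaining case $\log m_{j+1}\le\frac{31}{32}\log m_j$, which can occur $O(\log\log n)$ times. Summing over the leaves proves (c). ∎

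To use many pieces at once, we need local bases that are sparse and have sparse duals. Consider the zero-sum vectors in $\mathbb R^d$. For $3\le k\le d$, the vectors $\mathbf 1_k-\mathbf 1_1$ and $\mathbf 1_k-\mathbf 1_2$ form two biorthogonal families, because they use different pivot coordinates. One more vector completes each family to a basis. The next lemma generalizes this example.

**Lemma 2.4.** *Let $W\subset\mathbb R^d$ be a subspace of codimension at most 2. There are matrices $X,Y$, whose columns are bases of $W$, such that $Y'X=I$,*
$$\operatorname{nnz}(X),\operatorname{nnz}(Y)\le5d,\qquad\text{and}\qquad\|X\|,\|Y\|\le6d.$$

**Definition 2.5.** A family of subspaces $V_B\subset\mathbb R^B$, indexed by $\mathcal H$ and the singletons, is *admissible* when:

- $\dim V_B\le2$ for all $B$, and $V_L=\{0\}$;
- $V_B=\mathbb R^B$ for singletons;
- for $B\in\mathcal H$, we have $V_B\subset U_B:=\bigoplus_AV_A$, where $A$ runs over the pieces of $B$.

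Given an admissible family, let $W_B$ be the orthogonal complement of $V_B$ in $U_B$. Induction on $|B|$ gives the orthogonal decomposition
$$\mathbb R^B=V_B\oplus\bigoplus_{A\in\mathcal H,\ A\subset B}W_A.\tag{2.2}$$

Let the columns of $F_B$ be an orthonormal basis of $U_B$, each supported on one piece. Their number is $d_B\le20\beta_B$. In these coordinates, choose dual bases $X_B,Y_B$ of $W_B$ as follows. If $\kappa\ge240^2$, use Lemma 2.4. Otherwise $\beta\equiv2$ and $d_B\le40$, and we let $X_B=Y_B$ be an orthonormal basis. In both cases,
$$\operatorname{nnz}(X_B),\operatorname{nnz}(Y_B)\le800\beta_B,\qquad\|X_B\|,\|Y_B\|\le\sqrt\kappa.\tag{2.3}$$

The *wavelets* $x_v$ are the columns of the matrices $F_BX_B$, $B\in\mathcal H$. Their *duals* $y_v$ are the corresponding columns of $F_BY_B$. Collect them in matrices $X$ and $Y$, and write $B_v$ for the cluster that produced the index $v$. Call a pair $(u,v)$ *adjacent* when one of the following holds:

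- $B_u=B_v$;
- $B_v$ lies in a piece of $B_u$ on which $y_u$ is not identically zero;
- $B_u$ lies in a piece of $B_v$ on which $x_v$ is not identically zero.

**Theorem 2.6.** *For any admissible family, $X^{-1}=Y'$ and $\operatorname{cond}(X)\le\kappa$. Moreover, $\operatorname{nnz}(X)$, $\operatorname{nnz}(Y)$ and the number of adjacent pairs are all $O(\psi(n,\kappa)+n\log\mu)$.*

*Proof.* By (2.2), the spaces $W_B$ are mutually orthogonal and span $\mathbb R^L$. Hence $X$ is square, $Y'X=I$, $\|X\|=\max_B\|X_B\|$ and $\|Y\|=\max_B\|Y_B\|$. The first claim follows from (2.3).

Fix $B\in\mathcal H$. Consider the pairs $(z,A)$ in which $z$ is a wavelet or dual produced by $B$, and $A$ is a piece of $B$ on which $z$ is not identically zero. By (2.3) there are at most $1600\beta_B$ of them. The sum of $|A|$ over these pairs is therefore at most $1600|B|$.

This sum bounds the number of non-zero entries of the vectors produced by $B$. By (2.2), at most $|A|$ indices $v$ have $B_v\subset A$. So the sum also bounds the number of adjacent pairs with distinct clusters of which $B$ is the larger. The pairs with $B_u=B_v=B$ number at most $d_B^2\le800|B|$. Now apply Lemma 2.3(c). ∎

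## 3. Sparsification of Covariance Matrices of ORB-trees

A cluster is joined to the rest of the tree through at most two edges. This lets us choose an admissible family for which only adjacent pairs interact.

**Theorem 3.1.** *For every strictly ultrametric $S$ and every $\kappa\in[1,\infty]$, there is an invertible $X$ with $\operatorname{cond}(X)\le\kappa$ and $\operatorname{cost}(X,S)=O(\psi(n,\kappa))$.*

*Proof.* Take $\mu=1$. For $B\in\mathcal H$, let $V_B\subset\mathbb R^B$ be the column space of $S[B,L\setminus B]$. In particular, $V_L=\{0\}$.

Write $B=L(e)$ or $B=L(e)\setminus L(f)$. By (1.1), a column of $S$ indexed by $j\notin L(e)$ is constant on $B$, and the columns indexed by $j\in L(f)$ all agree on $B$. Thus $\dim V_B\le2$. The restriction of a column of $S[B,L\setminus B]$ to a piece $A$ is a column of $S[A,L\setminus A]$, so $V_B\subset U_B$. The family is therefore admissible.

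The $(u,v)$ entry of $X^{-1}SX$ is $y_u'Sx_v$. If $(u,v)$ is not adjacent, then $x_v$ vanishes on $B_u$ or $y_u$ vanishes on $B_v$. In the first case, the restriction of $Sx_v$ to $B_u$ lies in $V_{B_u}$, which is orthogonal to $y_u$. So the entry is zero. The second case follows in the same way because $S$ is symmetric. Theorem 2.6 completes the proof. ∎

In particular, cost $O(n\log\log n)$ is attained with condition number at most $n^{1/\log\log n}$.

## 4. Limits to the Sparsification of Covariance Matrices of ORB-trees

A superlinear lower bound needs some hypothesis, since the identity matrix is strictly ultrametric. We show that being resolved is enough.

### 4.1. Lower bound for arbitrary bases

The next lemma limits how well $S$ can be written as a matrix of small rank plus a sparse one.

**Lemma 4.1.** *Let $S$ have the form (1.1), with $\ell\ge0$ on all edges and $\ell>0$ on inner edges. Let $G\subset L$, and let $w\ge4$ be an integer. If $S[G,G]=R+Q$, then*
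$$\operatorname{rank}(R)+\frac{6\operatorname{nnz}(Q)}{w^2}\ \ge\ \frac23\left\lfloor\frac{|G|}{2w}\right\rfloor.$$

*Proof.* Put $r:=\lfloor|G|/(2w)\rfloor$, and declare all leaves of $G$ available. Take a minimal clade with at least $w$ available leaves. It has fewer than $2w$ of them, since each of its two child clades has fewer than $w$. Select $w$ of them as a group, and make all leaves of the clade unavailable. This can be done $r$ times.

A path between two leaves of a group stays below the edge that defines its clade. Later groups lie outside that clade. Hence paths within different groups share no edge.

Independently for each group $t$, draw an ordered quadruple $(i_t,j_t,k_t,l_t)$ of distinct leaves uniformly at random. Let $U$ and $V$ have rows indexed by $G$ and columns $\mathbf 1_{i_t}-\mathbf 1_{j_t}$ and $\mathbf 1_{k_t}-\mathbf 1_{l_t}$, respectively.

Two paths in a tree intersect in a subpath, if at all. So (1.1) shows that $(\mathbf 1_i-\mathbf 1_j)'S(\mathbf 1_k-\mathbf 1_l)$ is, up to sign, the length shared by the paths from $i$ to $j$ and from $k$ to $l$. In particular, $U'S[G,G]V$ is diagonal.

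The subtree spanned by four leaves has two vertices of degree 3, joined by a non-empty path of inner edges. For two of the three ways to pair the leaves, both connecting paths contain that path. Hence the expected rank of $U'S[G,G]V$ is at least $2r/3$.

On the other hand, this rank is at most $\operatorname{rank}(R)+\operatorname{nnz}(U'QV)$. An entry of $Q$ contributes to at most one entry of $U'QV$. It does so only when its row is some $i_t$ or $j_t$ and its column is some $k_s$ or $l_s$. This has probability at most $4/(w(w-1))\le6/w^2$. Taking expectations proves the lemma. ∎

**Theorem 4.2.** *Let $S$ be resolved, and let $S=XMY'$ for any matrices of compatible dimensions. Then, uniformly in $S$ and the factorization as $n\to\infty$,*
$$\operatorname{nnz}(X)+\operatorname{nnz}(M)+\operatorname{nnz}(Y)\ge(1-o(1))\,n\log\log n.$$
*In particular, this bound holds for $\operatorname{cost}(X,S)$, for every invertible $X$.*

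*Proof.* Let $N$ be the left-hand side and $\lambda:=\lceil\log n\rceil$. We may assume that $N\le n\lambda$.

Let $s\ge1$ be an integer such that $t:=s^2\lambda^4\le n$. Call a column of $X$ or $Y$ *small*, *medium* or *large* according as its number of non-zero entries lies in $[0,s]$, $(s,t]$ or $(t,\infty)$. Decompose $X=X_-+X_0+X_+$ and $Y=Y_-+Y_0+Y_+$ accordingly.

Let $G$ be the set of leaves at which all medium columns vanish. On $G\times G$,
$$S=\big(X_+MY'+X_-MY_+'\big)+X_-MY_-'.$$
The first term has rank at most the number of large columns, which is at most $N/t$. The second has at most $s^2N$ non-zero entries. Lemma 4.1 with $w=s^2\lambda^2$ gives
$$|G|\le\frac{3wN}{t}+\frac{18s^2N}{w}+2w\le\frac{23n}{\lambda}.$$
Thus the medium columns contain at least $(1-23/\lambda)n$ non-zero entries.

Apply this with $s=s_j:=\lambda^{4(2^j-1)}$, for which $t=s_{j+1}$. The condition $t\le n$ holds for
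$$0\le j<J:=\left\lfloor\log\frac{\log n}{4\log\lambda}\right\rfloor=(1-o(1))\log\log n.$$
A column is medium for at most one $j$, so $N\ge(1-23/\lambda)\,nJ$. ∎

### 4.2. Lower bound for well-conditioned bases

Let $\theta(S)$ be the mean entry of $S$ divided by its largest entry. It is bounded away from zero whenever a fixed fraction of the leaves share an ancestor whose distance from the root is a fixed fraction of the weighted height.

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, for every strictly ultrametric $S$ and every invertible $X$ with $\operatorname{cond}(X)\le\kappa<\infty$,*
$$\operatorname{cost}(X,S)\ge c\,\theta(S)\,\frac{n\log n}{\log(2\kappa)}.$$

*Proof.* Scale $S$ so that its largest entry is 1. Write $\theta=\theta(S)$, $N=\operatorname{cost}(X,S)$ and $M=X^{-1}SX$.

We may assume that $N\le n\log n$. Since $N\ge n$, we may also assume that $\theta\log n\ge C\log(2\kappa)$ for a large absolute constant $C$. It follows that
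$$n\ge2^C,\qquad\theta\ge1/\log n,\qquad\kappa\le n^{1/C}.\tag{4.1}$$

Let $x_v$ be the columns of $X$ and $y_v'$ the rows of $X^{-1}$. Put $d_v:=\operatorname{nnz}(x_v)+\operatorname{nnz}(y_v)$ and $\varepsilon:=\theta/16$. We claim that, for $1/\varepsilon\le s\le n^{1/4}$ and $t:=2\kappa^2s$,
$$\sum_v\min\{d_v^2/s,\ d_v,\ t\}>\varepsilon n.\tag{4.2}$$

Suppose not. Call $v$ small, medium or large according as $d_v\le s$, $s<d_v\le t$ or $d_v>t$. The minimum in (4.2) is then its first, second or third argument, respectively. Let $P_-,P_0,P_+$ be the sums of $x_vy_v'$ over the three classes, so that $P_-+P_0+P_+=I$. Let $G$ be the set of leaves at which $x_v$ and $y_v$ vanish for all medium $v$. Then $|L\setminus G|\le\varepsilon n$.

The columns of $P_+$ indexed by $G$ agree with those of $I-P_-$. They therefore have at most $n+\varepsilon ns\le2\varepsilon ns$ non-zero entries. Moreover, $\|P_+\|\le\kappa$ and $\operatorname{rank}(P_+)\le\varepsilon n/t$, so $\|P_+\|_F^2\le\varepsilon n/(2s)$. The Cauchy–Schwarz inequality gives $\|P_+\mathbf 1_G\|_1\le\varepsilon n$.

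Hence $p:=P_-\mathbf 1_G=\mathbf 1_G-P_+\mathbf 1_G$ satisfies $\|\mathbf 1-p\|_1\le2\varepsilon n$. The same argument with rows shows this for $q:=P_-'\mathbf 1_G$. Since the entries of $S$ lie in $[0,1]$,
$$q'Sp\ge(\theta-4\varepsilon-4\varepsilon^2)n^2\ge\theta n^2/2.$$

However, for small $u$ and $v$ we have $|\mathbf 1_G'x_u|\le\sqrt s\,\|X\|$ and $|y_v'\mathbf 1_G|\le\sqrt s\,\|X^{-1}\|$. Also $\|M\|_F\le\kappa\|S\|_F\le\kappa n$. Therefore
$$q'Sp=\sum_{u,v\text{ small}}(\mathbf 1_G'x_u)\,M(u,v)\,(y_v'\mathbf 1_G)\le s\kappa\sqrt N\,\|M\|_F\le\kappa^2n^{7/4}\sqrt{\log n}.$$
For large $C$, the last two displays contradict (4.1). This proves (4.2).

Now sum (4.2) over all $s_j:=(2\kappa^2)^j/\varepsilon\le n^{1/4}$ with $j\ge0$. Since $\varepsilon n^{1/4}\ge n^{1/8}$ by (4.1), there are at least $\log n/(16\log2\kappa)$ such $j$.

For a fixed $v$, the terms with $s_j\ge d_v$ form a geometric series with sum at most $2d_v$, and so do those with $s_{j+1}<d_v$. At most one term remains, and it equals $d_v$. Consequently
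$$5N\ge5\sum_vd_v\ge\frac{\varepsilon n\log n}{16\log(2\kappa)}.\qquad∎$$

Theorems 3.1, 4.2 and 4.3 together give the following.

**Corollary 4.4.** *For every resolved $S$, the least cost of an invertible matrix is $\Theta(n\log\log n)$. If also $\theta(S)\ge\theta_0>0$, the least cost subject to $\operatorname{cond}(X)\le\kappa$ is $\Theta(\psi(n,\kappa))$, with constants depending only on $\theta_0$.*

## 5. Sparsification from the Topology of ORB-trees

The basis in Theorem 3.1 depends on the branch lengths. We now ask for one basis that serves all branch lengths on a given tree.

**Definition 5.1.** For invertible $X$, let $N_T(X)$ be the number of positions at which $X^{-1}SX$ is non-zero for some choice of branch lengths on $T$. Let $\nu(T,\kappa)$ be the minimum of $N_T(X)$ subject to $\operatorname{cond}(X)\le\kappa$.

Let $x_v$ be the columns of $X$ and $y_u'$ the rows of $X^{-1}$. The $(u,v)$ entry of $X^{-1}SX$ is the linear form $\sum_e\ell(e)(y_u'\delta_e)(\delta_e'x_v)$ in the lengths. So $(u,v)$ is counted exactly when
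$$y_u'\delta_e\ne0\ \text{ and }\ \delta_e'x_v\ne0\ \text{ for some }e\in E.\tag{5.1}$$
Furthermore, $N_T(X)=\operatorname{nnz}(X^{-1}SX)$ for all lengths outside finitely many hyperplanes.

**Lemma 5.2.** *If the vectors $\delta_e$, $e\in F\subset E$, are linearly independent, then $\sum_{e\in F}\operatorname{nnz}(X'\delta_e)$ and $\sum_{e\in F}\operatorname{nnz}(X^{-1}\delta_e)$ are each at most $N_T(X)$.*

*Proof.* Fix $v$. The vectors $X^{-1}\delta_e$ with $e\in F$ and $\delta_e'x_v\ne0$ are linearly independent. They are supported on the indices $u$ for which $(u,v)$ satisfies (5.1), so there are no more such vectors than such indices. Summing over $v$ gives the first bound. The second is symmetric. ∎

Taking $F$ to be the edges that end in leaves shows that, for all branch lengths,
$$\operatorname{nnz}(X),\operatorname{nnz}(X^{-1})\le N_T(X),\qquad\operatorname{cost}(X,S)\le3N_T(X).\tag{5.2}$$
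For instance, $\operatorname{nnz}(\Phi)$ is the sum of the leaf depths. So the bound of [10] has the right order for the Haar-like basis when the lengths are generic.

Our main result in this section involves two measures of imbalance:
$$\Lambda(T):=\sum_{e\in E}\log|L(e)|,\qquad\mu(T):=\frac1{|E|}\sum_{e\in E}|L(e)|^{1/4}.$$
The first is, up to normalization and an additive $O(n)$, the shape statistic of Blum and François [4]. Counting the non-singleton clades and using Jensen's inequality, we have $n-1\le\Lambda(T)\le4|E|\log\mu(T)$.

**Theorem 5.3.** *There are absolute constants $c,C>0$ such that, for every ORB-tree $T$ and $\kappa\in[1,\infty]$,*
$$c\big(\psi(n,\kappa)+\Lambda(T)\big)\le\nu(T,\kappa)\le C\big(\psi(n,\kappa)+n\log\mu(T)\big).\tag{5.3}$$
*Moreover, for every real $b\ge2$,*
$$\nu(T,\infty)\le C\Big(n\log\log n+\frac{n\log n}{\log b}+b^2\Lambda(T)\Big).\tag{5.4}$$

*Proof of the lower bound.* Let $\operatorname{cond}(X)\le\kappa$ and $N:=N_T(X)\ge n$. Give the root edge length $n$ and all other edges length 1. Then $S$ is resolved and $\theta(S)\ge1/2$. So (5.2) and Theorems 4.2 and 4.3 give $\psi(n,\kappa)=O(N)$. It remains to show that $\Lambda(T)=O(N)$.

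We use heavy paths [17]. In each pair of siblings, call the edge with the larger clade *heavy*, breaking ties arbitrarily. The $n-1$ heavy edges have linearly independent vectors $\delta_e$. Indeed, in a vanishing combination, take a highest edge with a non-zero coefficient. Evaluating at the leaf reached from it along non-heavy edges shows that this coefficient is zero.

Consider a maximal descending path $e_1,\dots,e_p$ of heavy edges. Let $m_a:=|L(e_a)|$ and $m_{p+1}:=0$. The Gram matrix of $\delta_{e_1},\dots,\delta_{e_p}$ is
$$\Gamma=\sum_{a=1}^p(m_a-m_{a+1})\,\mathbf 1_{\{1,\dots,a\}}\mathbf 1_{\{1,\dots,a\}}'.$$
It has the form (1.1) for a caterpillar with positive inner lengths, so Lemma 4.1 applies to it. We also have $\Gamma=\sum_v\xi_v\eta_v'$, where $\xi_v(a):=\delta_{e_a}'x_v$ and $\eta_v(a):=y_v'\delta_{e_a}$.

Put $d_v:=\operatorname{nnz}(\xi_v)+\operatorname{nnz}(\eta_v)$, so that $\operatorname{nnz}(\xi_v\eta_v')\le d_v^2/4$. For $4\le w\le p/2$, apply Lemma 4.1 with $R$ the sum of the terms with $d_v>w$. Since $\lfloor p/(2w)\rfloor\ge p/(4w)$, we obtain
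$$\sum_v\min\{w,\ d_v^2/w\}\ge p/9.$$
Summing over the powers of two $w$ in this range gives $4\sum_vd_v\ge p(\log p-3)/9$. We sum this over all maximal heavy paths $P$, and Lemma 5.2 yields
$$\sum_P|P|\log|P|\le72N+3n\le75N.\tag{5.5}$$

Let $m(P)$ be the size of the clade of the edge just above $P$. Every edge that does not end in a leaf has one heavy child, so $\Lambda(T)\le\sum_P|P|\log m(P)$. By (5.5), the paths with $|P|\ge\sqrt{m(P)}$ contribute $O(N)$.

The clades above the paths with $2^k\le m(P)<2^{k+1}$ are disjoint, because a non-heavy edge has at most half the leaves of its parent. So there are at most $n/2^k$ such paths. The paths with $|P|<\sqrt{m(P)}$ therefore contribute at most
$$\sum_{k\ge0}n\,2^{-k}\,2^{(k+1)/2}(k+1)=O(n).$$
Hence $\Lambda(T)=O(N)$.

*Proof of the upper bounds.* Apply Theorem 2.6 with $V_B:=\mathbb R\mathbf 1_B$ for $B\ne L$. This family is admissible and does not involve the lengths. Each $B\in\mathcal H$ produces at most $10\beta_B$ indices. If $B\ne L$, its wavelets and duals sum to zero. Such a vector is orthogonal to $\delta_g$ unless $L(g)$ meets $B$ without containing it.

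We must count the non-adjacent pairs $(u,v)$ that satisfy (5.1), say at the edge $g$. If $B_u$ and $B_v$ were disjoint, $g$ would cross both, contrary to (2.1). So one of them lies in a piece of the other.

Suppose that $A:=B_v$ lies in the piece $A_0$ of $B:=B_u$; the other case is symmetric. Then $L(g)$ meets $A$ without containing it. Since $y_u$ vanishes on $A_0$, we also have $L(g)\not\subset A_0$. Thus $g$ crosses both $A$ and $A_0$.

Write $A_0=L(e_0)\setminus L(f_0)$ and $A=L(e_1)\setminus L(f_1)$. We have $L(f_0)\subset L(g)\setminus A=L(f_1)$, so $f_1$ lies on the path from $g$ to $f_0$. Also, $e_1$ is not strictly above $e_0$. Otherwise $e_0$ would cross $A$, and by (2.1) $A$ would contain leaves outside $A_0$. Hence $A$ is a union of two or more consecutive side clades of $A_0$.

If $A_0$ has $p$ side clades, a family of such unions that are pairwise nested or disjoint has at most $p-1$ members. This is the number of edges that cross $A_0$. Since $\beta_A\le\beta_B$, the number of non-adjacent pairs satisfying (5.1) is at most
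$$200\sum_{g\in E}\ \sum_{B\in\mathcal H(g)}\beta_B^2,\tag{5.6}$$
where $\mathcal H(g)$ consists of the members of $\mathcal H$ with a piece crossed by $g$. By (2.1), that piece is unique and the members of $\mathcal H(g)$ are nested. Their sizes at least halve at each step, and are at most $4|L(g)|^2$ by Lemma 2.3(b). In particular, $|\mathcal H(g)|\le2+2\log|L(g)|$.

For (5.3), take $\mu=\mu(T)$. Since $\beta_B^2\le4+|B|^{1/8}/\mu$, the inner sum in (5.6) is $O(1+\log|L(g)|+|L(g)|^{1/4}/\mu)$. So (5.6) is $O(n+\Lambda(T))=O(n\log\mu(T))$.

For (5.4), take $\mu=1$ and $\kappa=(120b)^2$. Then $\beta_B\le b$, and (5.6) is $O(b^2\Lambda(T))$. In both cases Theorem 2.6 accounts for the adjacent pairs. ∎

The two sides of (5.3) do not match for every tree. The theorem does, however, identify the trees on which one can beat $n\log n$, the best order of $N_T(\Phi)$.

**Corollary 5.4.** *Along any sequence of ORB-trees with $n\to\infty$, $\nu(T,\infty)=o(n\log n)$ if and only if $\Lambda(T)=o(n\log n)$.*

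*Proof.* Necessity follows from (5.3). For sufficiency, divide (5.4) by $n\log n$, let $n\to\infty$, and then let $b\to\infty$. ∎

### 5.1. Sparsification for balanced ORB-trees

The sum of the leaf depths equals $\sum_e|L(e)|$, so $\mu(T)$ is at most the average leaf depth. Theorem 5.3 then gives the following result, which covers perfect binary trees.

**Corollary 5.5.** *If the average leaf depth of $T$ is at most $(\log n)^a$, then $\nu(T,\kappa)=\Theta(\psi(n,\kappa))$ for all $\kappa$, with constants depending only on $a$.*

### 5.2. Sparsification for maximally imbalanced ORB-trees

The caterpillar has one clade of each size $2,\dots,n$, so $\Lambda(T)=\log n!$. Every tree satisfies $\mu(T)\le n^{1/4}$. Thus the two sides of (5.3) match again.

**Corollary 5.6.** *For the caterpillar, $\nu(T,\kappa)=\Theta(n\log n)$ for all $\kappa\in[1,\infty]$.*

By Corollary 4.4, knowing the branch lengths of a resolved caterpillar saves a factor of order $\log n/\log\log n$.

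### 5.3. Sparsification for large random ORB-trees

As in [10], let $\mathbb T$ be obtained by attaching a root edge to a uniformly random plane binary tree with $n$ leaves. Its expected average depth has order $\sqrt n$, but most of its clades are small.

**Corollary 5.7.** *With probability $1-O(1/\log n)$, we have $\nu(\mathbb T,\kappa)=\Theta(\psi(n,\kappa))$ simultaneously for all $\kappa\in[1,\infty]$. In particular, $\nu(\mathbb T,\infty)=\Theta(n\log\log n)$ with this probability.*

*Proof.* The number of plane binary trees with $k$ leaves is a Catalan number $c_k=\Theta(4^kk^{-3/2})$. Contracting a marked clade to a marked leaf shows that the expected number of clades of size $k$ is
$$\frac{(n-k+1)\,c_{n-k+1}\,c_k}{c_n}=O\big(n^{3/2}k^{-3/2}(n-k+1)^{-1/2}\big).$$
Multiply by $k^{1/4}$ and sum. The terms with $k\le n/2$ contribute $O(n)$, and the others $O(n^{3/4})$. Hence $\mathbb E\,\mu(\mathbb T)=O(1)$. By Markov's inequality, $\mu(\mathbb T)\le\log n$ with probability $1-O(1/\log n)$. The result follows from (5.3). ∎

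## Appendix A. Sparse biorthogonal bases

*Proof of Lemma 2.4.* Write $W=\{x:\sum_kx(k)a_k=0\}$ with $a_1,\dots,a_d\in\mathbb R^2$. Among the bases of their span drawn from these vectors, choose one of maximal volume, and let $H$ be its index set. Then $\dim W=d-|H|$. By Cramer's rule, every $a_k$ is a combination of $(a_h)_{h\in H}$ with coefficients in $[-1,1]$. Choose $\tilde H$ in the same way from the vectors $a_k$, $k\notin H$, for their own span. Either set may be empty. Let $K$ consist of the remaining indices.

For $k\in K$, write $a_k=\sum_{h\in H}\alpha_{hk}a_h=\sum_{h\in\tilde H}\tilde\alpha_{hk}a_h$. Let $X_0$ and $Y_0$ have the columns
$$\mathbf 1_k-\sum_{h\in H}\alpha_{hk}\mathbf 1_h\qquad\text{and}\qquad\mathbf 1_k-\sum_{h\in\tilde H}\tilde\alpha_{hk}\mathbf 1_h,\qquad k\in K,$$
respectively. These columns lie in $W$, and $Y_0'X_0=I$ because $H,\tilde H,K$ are disjoint. Each matrix has at most $3d$ non-zero entries, all in $[-1,1]$, and so has norm at most $\sqrt{3d}$.

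The space $W\cap\ker Y_0'$ has dimension $\dim W-|K|=|\tilde H|\le2$. Let the columns of $X_1$ be an orthonormal basis of it, and put $Y_1:=X_1-Y_0X_0'X_1$. The columns of $Y_1$ lie in $W$, and
$$Y_0'X_1=0,\qquad Y_1'X_0=0,\qquad Y_1'X_1=I.$$
Hence $X:=[X_0\ X_1]$ and $Y:=[Y_0\ Y_1]$ satisfy $Y'X=I$. Each has $\dim W$ columns, so these are bases of $W$. Each has at most $3d+2d$ non-zero entries and norm at most $\sqrt{3d}+1+3d\le6d$. ∎
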